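# Representations of Extensive Games and the Limit of Backward Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the backward dominance procedure (BD) can be sharpened by rewriting a game. Games are finite, with perfect recall and no chance moves, and BD tests each strategy at every information set it allows. A rewriting must be timeable and may add mixtures of existing strategies. We show that no rewriting eliminates an extensive-form rationalizable outcome. We then characterize the game structures in which, for all payoffs, these are the only outcomes that every rewriting retains as sure outcomes. After Coalescing, deviators must be observable, and a player who can rule out an action at an earlier information set must know that this set was reached. In such structures, which include all those with observed actions, a single payoff-dependent rewriting attains the bound. In general there need not be a sharpest rewriting, and survival in all rewritings is coNP-hard to decide when the number of players is unbounded.

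## 1 Introduction

Backward and forward induction treat the past differently. Under the former, a player trusts her opponents to choose rationally from now on and draws no inference from what they have done. Under the latter, she seeks the most rational explanation of what she has seen. Outside equilibrium analysis, the two attitudes are expressed by Perea's backward dominance procedure (BD) [17] and by extensive-form rationalizability (EFR) [3, 16].

Which moves belong to the past, however, depends on how the game is written. Liu [13] studies this dependence for BD. She gives transformations under which BD eliminates weakly more, and observes that iterating them can end in different structures. This suggests a question about the limit of all such improvements: *which outcomes survive BD however the game is written?*

We allow rewritings that preserve the reduced normal form, including the addition of mixtures of existing strategies, as in Kohlberg and Mertens [12]. An outcome survives if some surviving profile produces it with probability one. A familiar device [8, 10] shows what mixtures can do.

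**Example 1.** Player 1 either takes an option $O$, worth $w\in(1,3)$ to both players, or enters a simultaneous game with actions $\{U,D\}\times\{L,R\}$. There $(U,L)$ pays $(3,1)$, $(D,R)$ pays $(1,3)$, and the other profiles pay zero. BD retains $O$. Now add to the simultaneous game the action $M=(1-p)O+pU$, where $p>0$ and $(1-p)w>1$. Then $M$ dominates $D$ at an information set that is not in player 2's past. BD eliminates $D$, then $R$, then $O$, and reaches the EFR outcome.

Our first question is whether rewriting can take BD beyond EFR. Theorem 1 shows that, in terms of outcomes, it cannot.

Our second question is when rewriting takes BD all the way to EFR. The answer is a condition on information that we call *transparency*. For a transparent structure and any payoffs, Theorem 2 constructs one representation in which the original strategies that survive BD are exactly the EFR strategies. In it, players draft strategies and are then offered revisions, scheduled in the reverse of the order in which EFR eliminates. Theorem 3 proves the converse. If the coalesced structure is not transparent, then for some payoffs a non-EFR outcome survives in every timeable representation. Neither theorem assumes generic payoffs or restricts the number of players.

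We also show that mixtures and dependence on payoffs are indispensable, and that the gap between the two concepts occurs on an open set of two-player games. Theorem 4 gives the hardness result.

### 1.1 The literature on invariance and forward induction

Battigalli et al. [4] characterize behavioral equivalence by Coalescing and Interchange/Simultanizing, the transformations used in [13]. For a fixed game, Perea [18] proves that every EFR outcome survives BD; see Catonini [5] for related results. Theorem 1 extends this inclusion across representations. Its proof follows the order-independence arguments of Marx and Swinkels [15], Apt [1], and Chen and Micali [6]. Our main contribution is Theorems 2 and 3.

Hillas and Kohlberg [10] conjectured that invariance and backward induction imply forward induction. Govindan and Wilson [8] prove a version for sequential equilibrium in generic two-player games. Man [14] develops a related concept for general games. With further invariance axioms, Govindan and Wilson [9] obtain stable outcomes in generic games with any number of players. These results concern equilibria. Ours use no equilibrium assumption and cover all rounds of EFR, and they identify exactly the structures in which the implication holds for all payoffs. The trembles in our construction implement Battigalli's best rationalization principle [2].

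Section 2 gives the definitions. Section 3 proves the bound, and Section 4 determines when it is attained. Section 5 discusses the role of the assumptions.

## 2 Preliminaries

### 2.1 Extensive game structures

A *structure* $G$ is a finite game tree with perfect recall and no chance moves, in which simultaneous moves are allowed [4, 13]. Each player $i\in I$ has a nonempty collection $\mathbf H_i$ of information sets, each with at least two actions. The set of terminal histories is $Z$. A *game* adds payoffs $v_i:Z\to\mathbb R$.

We write $g<h$ iff some history in $g$ strictly precedes some history in $h$. We write $g\lesssim h$ iff $g<h$ or the two sets share a history. A structure is *timeable* [11] iff its histories can be given dates that increase strictly along plays and are constant on information sets. Timeable structures have an unambiguous ordering in the sense of [13], and they include the von Neumann structures.

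Strategies are plans of action: they are defined only at the player's information sets that they *allow*, that is, do not preclude. Let $S_i$ be the set of $i$'s strategies, $\zeta:S\to Z$ the outcome map, and $u_i=v_i\circ\zeta$. Both maps extend to mixed strategies. Let $S(h)$ be the set of profiles whose play passes through $h$, with projections $S_j(h)$ and $S_{-j}(h)$.

The *branch* at $h\in\mathbf H_i$ consists of $h$ and the members of $\mathbf H_i$ that follow it. We use these consequences of perfect recall.

- **(P1)** $S(h)=S_i(h)\times S_{-i}(h)$. Against $r\in S_{-i}(h)$, all strategies in $S_i(h)$ reach the same history of $h$. The terminal depends only on their choices in the branch at $h$.
- **(P2)** Strategies that agree outside the branches at a set $B\subseteq\mathbf H_i$ give the same terminal against every $r\notin\bigcup_{h\in B}S_{-i}(h)$.
- **(P3)** If one strategy allows distinct $g,h\in\mathbf H_i$ and neither follows the other, then $S_{-i}(g)\cap S_{-i}(h)=\emptyset$.

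Let $g_0$ be the immediate predecessor of $g$ in $\mathbf H_i$. The pair is a *Coalescing opportunity* iff $S_{-i}(g)=S_{-i}(g_0)$. Coalescing merges the choice at $g$ into the choice at $g_0$. It preserves $S$, $\zeta$, and the sets $S(h)$ for $h\ne g$ [4, 13].

### 2.2 Tests and repairs

A *test* $E$ for player $i$ is defined on a union of branches, by default all of $\mathbf H_i$. It assigns to each $h$ in its domain a nonempty set $E(h)\subseteq S_{-i}(h)$, such that

$$E(g)\cap S_{-i}(h)\subseteq E(h)\quad\text{whenever } g<h. \tag{1}$$

A strategy $s$ *fails at* $h$ iff $s\in S_i(h)$ and some $\mu\in\Delta(S_i(h))$ is strictly better against every $r\in E(h)$. By (P1), we can choose $\mu$ to agree with $s$ outside the branch at $h$. We call such a $\mu$ a *witness*. By Pearce's lemma [16], $s\in S_i(h)$ does not fail at $h$ if and only if it is a best reply in $S_i(h)$ to some distribution on $E(h)$.

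A strategy *passes* iff it fails nowhere. Let $B(s)$ be the set of $<$-minimal information sets at which $s$ fails. Let $C(s)$ be the set of strategies that agree with $s$ outside the branches at $B(s)$.

**Lemma 1 (Repair).** *(a) A member of $C(s)$ can fail only within the branches at $B(s)$.*

*(b) Some $\rho(s)\in\Delta(C(s))$ is supported on passing strategies and is strictly better than $s$ against every $r\in E(h)$ with $h\in B(s)$.*

*Proof.* (a) Let $t\in C(s)$ allow an information set $g$ in the domain that lies outside these branches. Then $s$ allows $g$ and is a best reply there to some $\beta\in\Delta(E(g))$.

Each $h\in B(s)$ has $\beta(S_{-i}(h))=0$. If $g<h$, this is because a witness at $h$ would otherwise improve on $s$, by (1) and (P2). In the remaining case it follows from (P3). By (P2), $t$ is also a best reply to $\beta$.

(b) Fix $h\in B(s)$ and a witness $\mu$. Consider the compact set of $\nu\in\Delta(S_i(h))$ that are at least as good as $\mu$ against every member of $E(h)$. List the information sets $g$ of the branch at $h$ with predecessors first. Choose $\nu$ in this set to maximize lexicographically the numbers

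$$\Phi_g(\nu)=\sum_{t\in S_i(g)}\nu(t)\sum_{r\in E(g)}u_i(t,r).$$

Suppose that some $t\in\operatorname{supp}\nu$ fails at some $g$ in the branch, and replace $t$ by its witness. By (1) and (P2), we remain in the compact set and do not lower $\Phi_f$ for $f<g$. By (P3), $\Phi_f$ is unchanged for $f$ unrelated to $g$. Since $\Phi_g$ rises, this contradicts the choice of $\nu$.

Now replace the choices of $s$ on each branch at $B(s)$ by an independent draw from the corresponding $\nu$. By (P1) and (a), the resulting mixture has the required properties. ∎

We call $\rho(s)$ a *repair* of $s$. If $s$ passes, then $\rho(s)=s$.

### 2.3 The two procedures

**Extensive-form rationalizability.** Put $\mathcal R^0=S$. For $k\ge1$ and $h\in\mathbf H_i$, let

$$E^k(h)=\mathcal R^m_{-i}\cap S_{-i}(h),$$

where $m<k$ is the largest index for which this set is nonempty. Let $\mathcal R_i^k$ be the set of strategies that pass $E^k$.

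By induction, each $E^k$ is a test, and both $E^k$ and $\mathcal R^k$ decrease with $k$. By Lemma 1(b), the dominating mixtures needed in round $k$ can be chosen on $\mathcal R^k_i$. So this is the iterated conditional dominance of Shimoji and Watson [19], whose limit $\mathcal R^\infty$ is EFR with correlated beliefs.

**Backward dominance.** Let the structure be timeable, and put $\Psi^0(h)=S_{-i}(h)$ for $h\in\mathbf H_i$. A strategy fails *in round* $n$ iff it fails the test $\Psi^{n-1}$. Define

$$\Psi^n(h)=\{r\in S_{-i}(h):\ \text{no } r_j \text{ fails in round } n \text{ at any } g\in\mathbf H_j \text{ with } h\lesssim g\}.$$

These sets decrease with $n$. A strategy *survives* iff it never fails.

One convention should be noted. In [13, 17] the owner's list of strategies at $g$ is also pruned. We continue to test a strategy at $g$ even after it has failed at a later information set. This is what belief in future rationality requires: at $h$, each opponent is believed to optimize at every $g\gtrsim h$ that her strategy allows. Our results concern this form of BD, and Lemma 7 uses the convention.

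**Lemma 2 (Repairing the future).** *Each $\Psi^n$ is a test. Let $n\ge1$, $h\in\mathbf H_i$ and $r\in S_{-i}(h)$. Repair each $r_j$ with respect to $\Psi^{n-1}$, restricted to information sets dated no earlier than $h$. Then every profile in the support of these repairs belongs to $\Psi^n(h)$.*

*Proof.* Use induction on $n$. The repaired profiles agree with $r$ before the date of $h$, so they belong to $S_{-i}(h)$. Their components do not fail at any $g\gtrsim h$, since such a $g$ is dated no earlier than $h$. This proves the last claim and the nonemptiness of $\Psi^n(h)$. If $g<h$ belong to one player, then $h\lesssim f$ implies $g<f$ by perfect recall. This gives (1). ∎

### 2.4 Representations

**Definition 1 (Representation).** A *representation* of $G$ is a timeable structure $G'$ with the same players, together with maps $\pi_i:S_i'\to\Delta(S_i)$ and $\lambda:Z'\to\Delta(Z)$, such that:

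1. each $s\in S_i$ has a *copy*, that is, some $s'\in S_i'$ with $\pi_i(s')=s$;
2. $\lambda(\zeta'(s'))=\zeta(\pi(s'))$ for every $s'\in S'$.

Payoffs in $G'$ are expected payoffs under $\lambda$. Every timeable structure behaviorally equivalent to $G$ is a representation, and so is the simultaneous choice of strategies. As in [4, 13], equivalence refers to terminals and ignores accidental payoff ties.

Given payoffs, let $Z_{BD}(G')$ be the set of $z\in Z$ that some surviving profile of $G'$ produces with probability one. Put

$$Z_{\rm inv}=\bigcap_{G'}Z_{BD}(G'),\qquad Z_{EFR}=\zeta(\mathcal R^\infty).$$

We often use (P2) in the following form.

- **(W)** Suppose that $s'$ fails at $h'$ with witness $\mu$. Then every opponents' profile against which $s'$ and $\mu$ give different lotteries on $Z$ belongs to $S'_{-i}(h')$.

## 3 Bounding Backward Dominance by Forward Induction

**Theorem 1 (No representation eliminates an EFR outcome).** *For every game and every representation $G'$, $Z_{EFR}\subseteq Z_{BD}(G')$.*

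The proof uses one lemma. A *table* consists of finite nonempty sets $Q_i$ and a map $o:\prod_iQ_i\to\Delta(Z)$. Write $\mu\trianglerighteq s$ iff, for every $r\in Q_{-i}$, the difference $o(\mu,r)-o(s,r)$ lies in the convex cone

$$\{0\}\cup\{y\in\mathbb R^Z:v_i\cdot y>0\}.$$

A strategy $s\in Q_i$ is *removable* iff $\mu\trianglerighteq s$ for some $\mu\in\Delta(Q_i\setminus\{s\})$. The following is a variant of results in [1, 6, 15].

**Lemma 3 (Order independence).** *Starting from a given table, all maximal sequences of deletions of removable strategies, one at a time, end in the same table up to renaming strategies.*

*Proof.* Use induction on the number of strategies. It suffices to show that two different first deletions, of $s$ and of $t$, lead to a common table up to renaming. If $s$ and $t$ belong to different players, the deletions commute.

Otherwise write

$$\beta t+(1-\beta)\mu\trianglerighteq s,\qquad \alpha s+(1-\alpha)\nu\trianglerighteq t,$$

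where $\mu$ and $\nu$ give no weight to $s$ or $t$, and terms with coefficient zero are omitted. If $\alpha\beta<1$, adding $\alpha$ times the first relation to the second gives

$$\frac{\alpha(1-\beta)\mu+(1-\alpha)\nu}{1-\alpha\beta}\trianglerighteq t.$$

A symmetric relation holds for $s$, so the deletions commute. If $\alpha=\beta=1$, then $o(s,\cdot)=o(t,\cdot)$, and the two deletions give the same table up to renaming. ∎

*Proof of Theorem 1.* We begin with an observation valid in any game. Let $\tilde Q\subseteq Q$ be product sets. Suppose that each $\tilde Q_i$ is the set of strategies passing a test $E$ with $Q_{-i}\cap S_{-i}(h)\subseteq E(h)$ for all $h\in\mathbf H_i$. By Lemma 1 and (P2), each $s\in Q_i\setminus\tilde Q_i$ satisfies $\rho(s)\trianglerighteq s$ with $\rho(s)\in\Delta(\tilde Q_i)$. Hence $Q$ can be reduced to $\tilde Q$.

We reduce the table $(S',\lambda\circ\zeta')$ in two ways. First, applying the observation to successive rounds of BD reduces it to the table of survivors.

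Second, we can delete everything except one copy of each strategy of $G$, obtaining $(S,\zeta)$. The observation reduces this to $\mathcal R^\infty$. Call two members of $\mathcal R_i^\infty$ *twins* iff they give the same terminal against every member of $\mathcal R^\infty_{-i}$. Keep one strategy from each class of twins. The resulting table $Q$ has exactly the entries $Z_{EFR}$.

We claim that $Q$ has no removable strategy. Suppose that $\mu\trianglerighteq s$ with $s\notin\operatorname{supp}\mu$. Replacing opponents' strategies by twins extends this relation to all of $\mathcal R^\infty_{-i}$. No member of $\operatorname{supp}\mu$ is a twin of $s$. So some member chooses differently from $s$ at an $h$ that both allow and that has $\mathcal R^\infty_{-i}\cap S_{-i}(h)\neq\emptyset$.

Take a minimal such $h$. Every member of $\operatorname{supp}\mu$ allows $h$, since otherwise it would differ from $s$ at a predecessor. Against each $r\in\mathcal R^\infty_{-i}\cap S_{-i}(h)$, the lotteries of $\mu$ and $s$ differ, so $\mu$ is strictly better. This contradicts $s\in\mathcal R_i^\infty$.

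By Lemma 3, the table of survivors contains a renamed version of $Q$. ∎

## 4 Characterizing Attainability by Transparency

### 4.1 Transparent structures

**Definition 2 (Transparency).** A structure is *transparent* iff every information set $h$ satisfies:

- **(T1)** $S(h)=\prod_{j\in I}S_j(h)$.
- **(T2)** For each $g<h$, either every history in $h$ follows $g$, or every action at $g$ is taken on the way to some history in $h$.

Condition (T1) is known as observable deviators; see [7]. Condition (T2) says that a player who can rule out an action at an earlier information set knows that this set was reached. Structures with observed actions, in which all information sets are singletons, are transparent. Transparency also permits moves that are hidden or only partly observed.

**Theorem 2 (A sharpest representation).** *Let $G$ be transparent. For all payoffs and every $\varepsilon\in(0,1)$, there is a representation $G'$ such that:*

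*(a) a strategy of $G$ has a surviving copy if and only if it is an EFR strategy;*

*(b) for every surviving $s'\in S_i'$, $\pi_i(s')$ gives probability at least $1-\varepsilon$ to EFR strategies;*

*(c) $Z_{BD}(G')=Z_{EFR}$.*

**Theorem 3 (Transparency characterizes attainability).** *Let $G^\circ$ be obtained from $G$ by applying Coalescing until no opportunity remains. The following are equivalent.*

*(a) $G^\circ$ is transparent.*

*(b) For all payoffs, some representation $G'$ has $Z_{BD}(G')=Z_{EFR}$.*

*(c) For all payoffs, $Z_{\rm inv}=Z_{EFR}$.*

### 4.2 Ladders

Fix a game with a transparent structure, and choose $K\ge1$ with $\mathcal R^K=\mathcal R^\infty$. Write $B^k,C^k,\rho^k$ for the objects of Section 2.2 under the test $E^k$. Put $C^0(s)=\{s\}$. Persistence of failures and Lemma 1(a) give

$$C^{k-1}(s)\subseteq C^k(s),\qquad C^k(t)\subseteq C^k(s)\ \text{ for } t\in C^k(s). \tag{2}$$

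The next lemma says that a good explanation for reaching $h$ can be found by changing a strategy only where it is faulty.

**Lemma 4 (Local explanations).** *Let $1\le m\le k$, $s\in S_j$, and $h\in\mathbf H_i$ with $i\ne j$. If $S_j(h)$ meets both $C^k(s)$ and $\mathcal R_j^m$, then it meets $C^k(s)\cap\mathcal R_j^m$.*

*Proof.* Choose $q\in S_j(h)\cap\mathcal R^m_j$ and $b\in S(h)$ with $b_j\in C^k(s)$. Define $t\in C^k(s)$ as follows. On the branch at $g\in B^k(s)$, it follows $q$ if $q$ allows $g$. Otherwise it follows a fixed member of $\operatorname{supp}\rho^k(s)$. A failure under $E^m$ is also a failure under $E^k$, so Lemma 1 and (P1) give $t\in\mathcal R_j^m$.

We show that $(t,b_{-j})$ reaches $h$. This is clear if the play of $b$ meets no member of $B^k(s)$ strictly before $h$. Suppose that it meets $g$. If $q$ allows $g$, then $(t,b_{-j})$ has the same play as $(q,b_{-j})$, which reaches $h$ by (T1).

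If $q$ does not allow $g$, then some history in $h$ follows no information set in the branch at $g$. Among the strategies in $S_j(h)$, choose $t^*$ whose play against $b_{-j}$ agrees longest with that of $t$. By (T1), its play reaches $h$.

If the play of $t$ misses $h$, the two plays part at some $f\in\mathbf H_j$ strictly before $h$. Since $b_j$ was a candidate for $t^*$, $f$ lies in the branch at $g$. By (T2), the action $t(f)$ is taken on the way to some history in $h$. A strategy consistent with that history lies in $S_j(h)$, and by (P1) its play agrees with that of $t$ for longer. This is a contradiction. ∎

Let $\operatorname{lev}(t)$ be the largest $m\le K$ with $t\in\mathcal R_j^m$. For $\delta\in(0,1)$, let $\tau^k(s)$ be the distribution on $C^k(s)$ with weights proportional to $\delta^{-\operatorname{lev}(t)}$. For $\eta\in(0,1)$, put

$$M^k(s)=(1-\eta)\rho^k(s)+\eta\,\tau^k(s).$$

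The *ladder* of $s$ is the sequence of mixed strategies

$$x^0(s)=s,\qquad x^k(s)=\sum_t x^{k-1}(s)(t)\,M^k(t)\quad(1\le k\le K).$$

By (2) and induction, $\operatorname{supp}x^k(s)=C^k(s)$.

We now fix the constants. By Lemma 1 and finiteness, there are $\eta,\theta>0$ such that, whatever $\delta$ is,

$$u_i(M^k(s),r)-u_i(s,r)\ge\theta\quad\text{for all } i,k,s,\ h\in B^k(s),\ r\in E^k(h). \tag{3}$$

Let $V$ bound all payoff differences, and let $N=\max_j|S_j|$. Choose $\delta$ so that

$$N\delta\le\varepsilon,\qquad |I|N\delta(\theta+V)<\theta.$$

**Lemma 5 (Higher rungs are better).** *Let $s\in S_i$ and $1\le k\le K$. Let $y=(x^{c_j}(s_j))_{j\ne i}$, where every $c_j\ge k-1$. Then*

$$u_i(x^k(s),y)\ge u_i(x^{k-1}(s),y).$$

*The inequality is strict if $y(S_{-i}(h))>0$ for some $h\in B^k(s)$.*

*Proof.* We first show that every $h\in\mathbf H_i$ satisfies

$$y\big(S_{-i}(h)\setminus E^k(h)\big)\le |I|N\delta\; y(S_{-i}(h)). \tag{4}$$

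Write $E^k(h)=\mathcal R^m_{-i}\cap S_{-i}(h)$ with $m<k$. The case $m=0$ is trivial. Otherwise $1\le m\le c_j$ for each $j\ne i$. Consider the following inequality for $\mu\in\Delta(S_j)$:

$$\mu\big(S_j(h)\setminus\mathcal R^m_j\big)\le N\delta\,\mu(S_j(h)).$$

It holds for each $\rho^{c_j}(t)$, for which the left side is zero. It also holds for each $\tau^{c_j}(t)$. Indeed, if the support meets $S_j(h)$, then by Lemma 4 it does so in a strategy of level at least $m$. Each strategy of level below $m$ has at most $\delta$ times that strategy's weight.

The inequality is linear in $\mu$, so it holds for $y_j$. Now (T1) and a union bound give (4).

By (P2) and (P3), for each $t\in S_i$,

$$u_i(M^k(t),y)-u_i(t,y)=\sum_{h\in B^k(t)}\ \sum_{r\in S_{-i}(h)}y(r)\,\big[u_i(M^k(t),r)-u_i(t,r)\big].$$

By (3) and (4), the inner sum is at least $\big(\theta-|I|N\delta(\theta+V)\big)\,y(S_{-i}(h))$. Average over $t$ according to $x^{k-1}(s)$. The term $t=s$ has positive weight, which gives the claim about strictness. ∎

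### 4.3 The countdown representation

We construct $G'$. At the root, all players simultaneously choose *drafts* $s_i\in S_i$. Each player starts *open*, with current rung $c_i=K$.

Then come slots $(k,i)$. The index $k$ runs from $K$ down to $1$, and for each $k$ the players are taken in a fixed order. Nothing happens in slot $(k,i)$ if $i$ is closed. If she is open, her rung is $k$, and she is *called* iff

$$\prod_{j\ne i}C^{c_j}(s_j)\ \text{ meets }\ S_{-i}(h)\ \text{ for some } h\in B^k(s_i).$$

There are three possibilities for an open player.

- She is called and *accepts*. She closes at rung $k$.
- She is called and *declines*. She stays open, and her rung becomes $k-1$.
- She is not called. She closes at rung $k$ without moving.

A player observes only her own draft, calls and answers. At the end, $\lambda$ assigns the lottery $\zeta\big((x^{c_i}(s_i))_{i\in I}\big)$.

This structure has perfect recall, and the slots serve as dates. Let $[s,k]$ denote the information set at which the player with draft $s$ is called at rung $k$. It exists if and only if $B^k(s)\ne\emptyset$. For if $h\in B^k(s)$ and the opponents draft a profile in $S_{-i}(h)$, she is called at all rungs $K,\dots,k$ as long as she declines.

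Her strategies are therefore pairs $(s,l)$, where $l=0$ or $B^l(s)\neq\emptyset$. The pair means that she drafts $s$, declines above rung $l$, and accepts at rung $l$ if $l\geq1$. Put $\pi_i(s,l)=x^l(s)$. Then $(s,0)$ is a copy of $s$.

**Lemma 6 (Equivalence).** *$G'$ is a representation of $G$.*

*Proof.* Suppose that $j$ closes at rung $k$ without being called. By (P2), all members of $C^k(s_j)$ give the same terminal against each profile in the supports of the others' current rungs. By (2), we obtain:

> $(*)$ Replacing $x^k(s_j)$ by a lower rung does not change the lottery, provided every other player uses a rung no higher than the one she held when $j$ closed.

In the play of a profile $((s_j,l_j))_j$, the final rung $c_j$ equals $l_j$ unless $j$ closed without being called. In that case $c_j\ge l_j$. Rungs never rise, so $(*)$ lets us lower each $c_j$ to $l_j$, one player at a time. This gives condition 2 of Definition 1. ∎

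**Lemma 7 (Declining is eliminated).** *If $[s,k]$ exists, then every strategy $(s,l)$ with $l<k$ eventually fails at $[s,k]$.*

*Proof.* Use induction from the last slot to the first. Let $i$ own $[s,k]$. Take $n$ so large that the claimed failures at all later slots have occurred. Let $r=((s_j,l_j))_{j\ne i}\in\Psi^n([s,k])$, and consider the play of $((s,k),r)$. It passes through $[s,k]$.

No opponent declines after that point. If $j$ declined at $[s_j,k']$, this information set would follow $[s,k]$, and $r_j$ would fail there by the induction hypothesis.

Hence the opponents' final rungs $c_j$ are those they hold in slot $(k,i)$. In particular $c_j\ge k-1$. Put $y=(x^{c_j}(s_j))_{j\neq i}$. Since $i$ is called, $y(S_{-i}(h))>0$ for some $h\in B^k(s)$. Lemma 5 gives

$$u_i(x^k(s),y)>u_i(x^{k-1}(s),y)\ge\dots\ge u_i(x^0(s),y).$$

Player $i$'s rung is at least $k$ throughout this play. So $(*)$ gives $\zeta(x^l(s),y)=\zeta(x^l(s),\pi(r))$ for every $l\le k$. Thus $(s,k)$ is strictly better against $r$ than each $(s,l)$ with $l<k$. ∎

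*Proof of Theorem 2.* If $s\in\mathcal R_i^K$, then $(s,0)$ is the only strategy with draft $s$, and $x^K(s)=s$. For any other draft, only $(s,K)$ can survive, by Lemma 7. So every survivor has image $x^K(s)$ for some $s$.

Each $C^K(t)$ contains a strategy of level $K$, by Lemma 1. Hence $M^K(t)$ gives probability at most $N\delta\le\varepsilon$ to non-EFR strategies, and so does $x^K(s)$. This proves (b) and the "only if" part of (a).

Conversely, each $s\in\mathcal R_i^\infty$ is a best reply in $S_i$ to some belief on $\mathcal R^\infty_{-i}$. If $\mathcal R^\infty_{-i}$ meets $S_{-i}(h)$ for a minimal $h\in\mathbf H_i$, use a belief that justifies $s$ at $h$, where $S_i(h)=S_i$. Otherwise all strategies of $i$ do equally well against $\mathcal R^\infty_{-i}$.

The copy $(s,0)$ allows only the root information set. By induction on rounds, none of these copies fails. This completes (a).

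By (a), $Z_{EFR}\subseteq Z_{BD}(G')$. By (b), every surviving profile gives positive probability to $Z_{EFR}$. This proves (c). ∎

### 4.4 Obstructions

Let $h\in\mathbf H_i$ and $b\in S(h)$. Suppose that the play of $b$ meets $g\in\mathbf H_j$, $j\ne i$, strictly before $h$. Put

$$A=\{t(g):t\in S_j(g),\ (t,b_{-j})\in S(h)\}.$$

A history *uses* $A$ iff it includes the choice of an action in $A$ at $g$. We call $(h,b,g)$ an *obstruction* iff some action at $g$ is outside $A$ and some history in $h$ does not use $A$.

**Lemma 8 (Existence of an obstruction).** *A structure that is not transparent has an obstruction.*

*Proof.* Suppose that (T2) fails for $g<h$. By perfect recall, $g$ and $h$ have different owners. Take $b$ whose play meets $g$ and later $h$. An action at $g$ that leads to no history in $h$ is outside $A$. A history in $h$ that does not follow $g$ does not use $A$. So $(h,b,g)$ is an obstruction.

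Suppose that (T1) fails at $h\in\mathbf H_i$. Then there are $b,q\in S(h)$ and a player $j$ with $(q_j,b_{-j})\notin S(h)$. By (P1), $j\ne i$. Keeping $b_{-j}$ fixed and $b\in S(h)$, choose $b_j$ so that the play of $b$ agrees longest with that of $(q_j,b_{-j})$.

The two plays part at some $g\in\mathbf H_j$ strictly before $h$. By maximality, $q_j(g)\notin A$. The history of $h$ reached by $q$ therefore does not use $A$. ∎

*Proof of Theorem 3.* Coalescing does not change the class of representations. It does not change EFR either, since a failure at the absorbed information set is also a failure at its predecessor. So assume $G=G^\circ$. Theorem 2 gives (a) ⇒ (b), and Theorem 1 gives (b) ⇒ (c).

For (c) ⇒ (a), suppose that $G$ is not transparent. Take an obstruction $(h,b,g)$ and an action $a$ at $h$. Define payoffs as follows.

- Player $j$ gets $-1$ at terminals that use $A$, and $0$ elsewhere.
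- If player $i$ chooses $a$ at a history of $h$, she gets $1$ when that history uses $A$ and $-1$ when it does not. At all other terminals she gets $0$.
- All other players always get $0$.

Then $u_i(\mu,r)=\alpha(\mu)f(r)$. Here $\alpha(\mu)$ is the probability that $\mu$ allows $h$ and chooses $a$. The function $f$ vanishes outside $S_{-i}(h)$, and on $S_{-i}(h)$ it equals the sign just described. We extend $\alpha$ and $f$ to representations through $\pi$.

Note that $f(b_{-i})=1$. By the definition of an obstruction, there is also $q\in S_{-i}(h)$ such that $q_j$ does not choose an action in $A$ at $g$. It has $f(q)=-1$.

In EFR, the strategies of $j$ that choose in $A$ are eliminated in round 1, while $q\in\mathcal R^1_{-i}$. So the strategies of $i$ that choose $a$ are eliminated by round 2. Fix such a strategy $s$. Then $z=\zeta(s,q)\notin Z_{EFR}$.

Take any representation. Copies of the components of $q$ always earn their owners' maximal payoff, so they survive. To prove $z\in Z_{\rm inv}$, it suffices to show that no strategy of $i$ fails.

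Suppose that the first failure of a strategy $s'$ of $i$ occurs in round $n$, at $h'$, with witness $\mu$. Then $\alpha(\mu)\ne\alpha(s')$. By (W), all copies of profiles in $S_{-i}(h)$ lie in $S'_{-i}(h')$. A copy of $q$ therefore lies in $\Psi^{n-1}(h')$. This forces $\alpha(\mu)<\alpha(s')$, and hence

$$f<0\quad\text{on }\Psi^{n-1}(h'). \tag{5}$$

A copy $b'$ of $b_{-i}$ lies in $\Psi^0(h')$, so $n\ge2$. Lemma 2 turns $b'$ into some $\hat b\in\Psi^{n-1}(h')$. Only $j$'s component changes. It changes only on branches at information sets $g'$ where $b_j'$ fails the test $\Psi^{n-2}$.

No opponent of $j$ has failed before round $n$, so $\Psi^{n-2}(g')=S'_{-j}(g')$. Thus $b_j'$ earns a negative payoff against all of $S'_{-j}(g')$. That set therefore contains no copy of any $r\notin S_{-j}(g)$. By (P2), every $t\in\operatorname{supp}\pi_j(\hat b_j)$ satisfies

$$\zeta(t,r)=\zeta(b_j,r)\quad\text{for all } r\notin S_{-j}(g).$$

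Every such $t$ allows $g$. This is automatic if $g$ is minimal in $\mathbf H_j$. Otherwise let $g_0$ be its immediate predecessor. Since there is no Coalescing opportunity, we can take $r\in S_{-j}(g_0)\setminus S_{-j}(g)$. The last display shows that $t$ allows $g_0$ and takes the action leading to $g$.

If $(t,b_{-j})$ reaches $h$, it therefore passes through $g$ first, and it chooses in $A$ by the definition of $A$. So $f(\hat b)\ge0$, contradicting (5). ∎

## 5 Discussion

### 5.1 The need for mixtures

Fix any representation of the structure in Example 1. Let $p$ be the least positive probability that a strategy of player 1 gives to $U$. We claim that $O$ survives whenever $(1-p)w<1$.

Suppose that a copy $r$ of $R$ first fails in round $n$, at $h'$. The witness gives weight to $L$, so by (W) a copy of $D$ lies in $S_1'(h')$. Repair it by Lemma 2, or leave it unchanged if $n=1$. The result is supported on $\Psi^{n-1}(h')$. It earns at least $1$ against $r$, since $r$ has not failed earlier.

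So some member of $\Psi^{n-1}(h')$ earns at least $1$ against $R$. It gives no weight to $U$, since otherwise it would earn at most $(1-p)w$. Then $R$ is a best reply to it, a contradiction.

Thus $r$ survives. By (W), a witness against a copy of $O$ would have to beat $O$ against $R$, which is impossible. This proves the claim.

Consequently, no single representation attains the bound for all $w$. Without mixtures we have $p=1$, and the bound is attained for no $w$. In particular, no timeable structure obtained by the transformations in [4, 13] attains it.

### 5.2 A gap on an open set of payoffs

The proof of Theorem 3 uses payoff ties, but a gap can occur without them. Player 1 chooses $P$ or $Q$, while player 2 simultaneously exits ($X$) or stays. After $P$ and staying, player 1 chooses $O$, which ends the game, or $D$. If player 2 stayed and player 1 chose $Q$ or $PD$, player 2 chooses $L$ or $R$ without distinguishing the two cases. This violates (T2). Let the payoffs be

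| | $X$ | $L$ | $R$ |
|---|---|---|---|
| $PO$ | 3, 0 | 2, 2 | 2, 2 |
| $PD$ | 3, 0 | 0, 0 | 0, 1 |
| $Q$ | 1, 3 | 4, 2 | 1, 0 |

EFR eliminates $PD$ and then $R$. Yet in every representation, all copies of $PO,Q,X,L,R$ survive.

To see this, consider a first failure among them. Let it be of a copy of $s$, at $h'$, in round $n$, with witness $\mu$. If $s$ is a best reply to a listed strategy $t$, then copies of $t$ lie outside $S'_{-i}(h')$. So $\pi(\mu)$ and $s$ give the same terminal against $t$.

- For $(s,t)=(Q,L)$ or $(X,Q)$, this forces $\pi(\mu)=s$, which is impossible.
- For $(s,t)=(PO,X)$, it confines $\pi(\mu)$ to $\{PO,PD\}$, so $\mu$ cannot improve on $PO$.
- For $s\in\{L,R\}$ and $t=PO$, it confines $\pi(\mu)$ to $\{L,R\}$. By (W), copies of $Q$ and $PD$ then lie in $S'_1(h')$.

In the last case, the copy of $Q$ excludes $s=L$. For $s=R$, repair the copy of $PD$ as in Section 5.1. Since $PD$ is a best reply to $X$, the repair changes nothing against $X$. So $\Psi^{n-1}(h')$ contains a strategy whose image is a mixture of $PO$ and $PD$. Against it, $R$ is at least as good as $L$, a contradiction.

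Hence $\zeta(Q,R)\in Z_{\rm inv}\setminus Z_{EFR}$. Every comparison between distinct terminals that we used is strict. The gap therefore persists on an open set of payoffs, in contrast with the generic two-player equilibrium result of [8].

### 5.3 Survival in all representations without transparency

In a transparent structure, one representation determines $Z_{\rm inv}$. In general, different representations can impose incompatible beliefs about mistakes.

**Theorem 4 (No sharpest representation in general).** *There are games in which no representation has $Z_{BD}(G')=Z_{\rm inv}$. With the number of players part of the input, deciding whether $z\in Z_{\rm inv}$ is coNP-hard, even if each player has one information set.*

*Proof.* Take a 3-CNF formula with three distinct variables in each clause. There is one player for each variable that occurs, together with a selector, a player $j$, and a judge. Each has one information set.

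The selector, whose payoff is always zero, chooses a clause and a mode, *direct* or *indirect*. In indirect mode, $j$ either chooses $O$, which ends the game with zero payoffs, or names a literal. She gets $-1$ if she names a literal and $0$ otherwise. In direct mode, or after a literal, the judge and the three variable players of the clause move simultaneously.

- A variable player abstains, for payoff $0$, or names a truth value. A value pays $-1$ in direct mode. In indirect mode it pays $1$ if it makes $j$'s literal true, $-1$ if it makes it false, and $0$ if the literal concerns another variable.
- The judge says no, for payoff $0$, or yes. Yes pays $1$ if the three players name values that falsify the clause, and $-1$ otherwise.

The tree has polynomial size. Let $z$ be the terminal with the first clause, direct mode, three abstentions, and yes.

*Step 1: a representation for each assignment.* Fix an assignment. Let $j$ choose between $O$ and entering, simultaneously with the selector. If she enters and the mode is indirect, she moves again, simultaneously with the variable players and the judge. Her options are the literals and one mixture: $O$ with probability $1/2$, and otherwise a uniformly drawn true literal.

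BD eliminates the pure literals, and then all values contrary to the assignment. If the assignment satisfies the formula, it next eliminates yes. So $z\notin Z_{\rm inv}$ when the formula is satisfiable.

*Step 2: an assignment for each representation.* Take any representation. A witness changes its owner's distribution over her original actions. By (W), if a failure occurs at $h'$, then $S'_{-i}(h')$ contains every profile that reaches $i$'s original information set with positive probability.

The selector's strategies and the copies of $O$ always earn the maximal payoff, so they survive. Abstention and no are best replies in direct mode when the other variable players abstain. By induction on rounds, their copies survive too.

We claim that each variable player has a value whose copies survive. This is clear if no strategy of a variable player fails. Otherwise let $h'$ have the earliest date among the information sets where such a failure occurs. Take $n$ beyond the last round in which anything changes.

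Consider copies of the following choices: indirect mode, a clause involving the owner of $h'$, any literal, abstentions, and no. This profile lies in $S'_{-i}(h')$. Lemma 2 replaces $j$'s strategy by some $\hat b$ that fails nowhere from the date of $h'$ onward, and the resulting profile lies in $\Psi^n(h')$. A strict improvement is possible against this profile, so $\pi_j(\hat b)\ne O$.

For any variable player, form the analogous profile with the same $\hat b$ and a clause involving her. It reaches her original information set with positive probability. By the choice of $h'$, it lies in $\Psi^n(h'')$ at every $h''$ where one of her strategies fails. Her two values have opposite payoffs against this profile, so one of them is a best reply. The copies of that value survive, which proves the claim.

If the formula is unsatisfiable, these surviving values falsify some clause. Yes is a best reply to them when that clause is selected in direct mode. So its copies survive, and $z\in Z_{BD}(G')$. Therefore $z\in Z_{\rm inv}$ if and only if the formula is unsatisfiable.

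Finally, fix a clause and one of its variable players. Consider the two terminals with this clause and direct mode in which she names a value, the others abstain, and the judge says no. By Step 2, every representation retains at least one of them. By Step 1, neither belongs to $Z_{\rm inv}$. ∎
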